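# Entropy Power Inequalities for Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *finite sample smeariness* (FSS), sample Fréchet means have a larger variance than Euclidean theory predicts. We study this effect for the volume over which they spread, measured by the entropy power $N$. For Euclidean sample means, Shannon's inequality gives $nN(\bar X_n)\ge N(X)$. We prove that it holds, strictly, for Fréchet means on every sphere of dimension $m\ge2$, for every distribution of finite entropy and every sample size $n\ge n_0(m)$. The threshold does not depend on the distribution, and nothing is assumed about symmetry, support, Hessians or uniqueness of the population mean. On compact manifolds of positive Ricci curvature, Shannon's inequality holds for all sample sizes and weights, if the data are independent, have finite entropy and lie in a sufficiently small ball. It fails near every point with a direction of negative Ricci curvature. Without restriction on supports, it holds with the factor $1/e$ on all compact manifolds of nonnegative Ricci curvature, also for local Fréchet means. For local means, $1/e$ is the best universal factor.

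## 1 Introduction

Sample Fréchet means on curved spaces may converge more slowly than Euclidean averages (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019). Even at the classical rate, their rescaled variance may exceed that of the data (Hundrieser et al., 2020). Eltzner, Hundrieser and Huckemann (2021) proved this excess in the limit for rotationally symmetric distributions on spheres with a unique nonsmeary mean, and conjectured that it is universal. Pal (2026) removed the symmetry for densities avoiding the antipode, assuming a positive definite Hessian, a central limit theorem and a moment bound. Pennec (2019) gave expansions for concentrated data. All of these results concern variance, which does not prevent the sample mean from occupying a set of tiny volume.

In Euclidean space, this stronger kind of spread is governed by the entropy power inequality of Shannon (1948) and Stam (1959). For independent random vectors it states that
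$$N\Big(\sum_i w_iX_i\Big)\ \ge\ \sum_i w_i^2N(X_i). \tag{1}$$
Its geometric counterpart, the Brunn–Minkowski inequality, extends to nonnegative Ricci curvature with barycenters in place of sums (Cordero-Erausquin et al., 2001; Kim and Pass, 2017). Those extensions rest on optimal couplings and do not cover independent data. Entropy power has also been studied along heat flows on manifolds (Li and Li, 2020) and for convolution on compact groups (Gavalakis et al., 2026). We know of no earlier version of (1) for Fréchet means.

Here we prove three such versions on compact manifolds, for independent data of finite entropy.

- **On spheres** of dimension $m\ge2$, (1) holds with Shannon's constant for the Fréchet mean of every i.i.d. sample of size $n\ge n_0(m)$ (Theorem 12). This is the main result. It covers smeary distributions and those with several population means.
- **Under positive Ricci curvature**, (1) holds for all $n$ and all weights when the data lie in a small ball (Theorem 9). Negative Ricci curvature destroys it (Theorem 10).
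- **Under nonnegative Ricci curvature**, (1) holds with the factor $1/e$ for arbitrary supports and all local Fréchet means (Theorem 5). For local means this factor cannot be improved (Theorem 6).

We do not compute $n_0(m)$. Whether Shannon's constant holds on spheres for smaller $n$ and arbitrary supports remains open.

Sections 2 and 3 deal with the factor $1/e$. Shannon's constant requires a different argument, because Fréchet means are not additive. We observe the data through noise until the mean becomes linear on their conditional distribution, and show that curvature gains more entropy than nonadditivity loses along the way. This builds on the proof of (1) by Verdú and Guo (2006) and on stochastic localization (Eldan, 2013; Eldan and Mikulincer, 2020; Chen and Eldan, 2022). The passage through scales is related to that of Bennett et al. (2020) for nonlinear Brascamp–Lieb inequalities.

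## 2 Entropic Modulation on Manifolds

Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $m$ and with distance $d$. If $X$ has density $f$ with respect to the Riemannian volume, its *entropy* and *entropy power* are
$$h(X)=-\int f\log f,\qquad N(X)=\frac1{2\pi e}\,e^{2h(X)/m}.$$
The same notation is used on $\mathbb R^m$. We write $I$ for mutual information, $\operatorname{Ent}$ for discrete entropy and $\operatorname{Var}$ for the trace of a covariance matrix. For $\mathbf X=(X_1,\dots,X_n)$, omitting the $i$-th entry gives $\mathbf X_{-i}$. The weighted sample Fréchet function is
$$F_n(z)=\sum_{i=1}^n w_i\,d(z,X_i)^2 .$$

**Assumptions 1.**

1. $n\ge2$, and $X_1,\dots,X_n$ are independent, with densities $f_i$ and finite entropies.
2. The weights $w_i$ are positive and sum to one.
3. $Z=\zeta(\mathbf X)$, where the Borel map $\zeta$ assigns to every configuration a local minimizer of $F_n$.

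We call $Z$ a *local Fréchet mean*, and the *Fréchet mean* if the minimizer is always global. The latter is a.s. unique, cf. Arnaudon and Miclo (2014).

**Definition 2.** For $X_1,\dots,X_n$ i.i.d. copies of $X$ and $w_i=1/n$, the *population variance* and the *entropic modulation* are
$$V=\min_{p\in M}\mathbb E[d(p,X)^2],\qquad \mathfrak e_n=\frac{nN(Z)}{N(X)}.$$

This is the modulation of Eltzner et al. (2021) with entropy power in place of variance. On $\mathbb R^m$ we have $\mathfrak e_n\ge1$, with equality for Gaussians.

Throughout, $\lambda_1,\dots,\lambda_n$ are positive and sum to one. We use three classical results: (1) in the form of Lieb (1978), the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976), and the formula of Guo et al. (2005).

**Theorem 3.**

(i) *Independent random vectors $W_i\in\mathbb R^m$ with finite entropies and second moments satisfy*
$$h\Big(\sum W_i\Big)\ge\sum\lambda_ih(W_i)-\frac m2\sum\lambda_i\log\lambda_i .$$

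(ii) *Probability densities $g_i$ on $\mathbb R^m$ satisfy, with $u_n=-u_1-\dots-u_{n-1}$,*
$$\int\prod_{i=1}^n g_i(u_i)^{1-\lambda_i}\,du_1\cdots du_{n-1}\le\prod_{i=1}^n\Big(\frac{\lambda_i^{\lambda_i}}{(1-\lambda_i)^{1-\lambda_i}}\Big)^{m/2}.$$

(iii) *Let $U$ be a bounded random vector and $Y^t=\sqrt t\,U+G$, with $G$ standard normal and independent of $(U,W)$. Then*
$$\frac d{dt}I(U;Y^t\mid W)=\frac12\,\mathbb E\operatorname{Var}(U\mid Y^t,W).$$

A local minimizer of $F_n$ avoids the cut loci of all data points. Indeed, squared distances are semiconcave, and at a cut point their second difference quotients are unbounded below (Cordero-Erausquin et al., 2001, Proposition 2.5). Hence $\sum w_i\log_ZX_i=0$, and the Hessian $H$ of $\frac12F_n$ at $Z$ is positive semidefinite.

Let $\vartheta_i$ be the Jacobian determinant of $\exp_Z$ at $\log_ZX_i$. Define the *curvature gain* $S$ and the *information gap* $\delta$ by
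$$S=-\mathbb E\log\det H-\sum_i\lambda_i\,\mathbb E\log\vartheta_i,\qquad
\delta=\sum_i\lambda_i\,I(Z;\mathbf X_{-i})+\frac m2\sum_i\lambda_i\log\lambda_i .$$
The gap makes sense for any function $Z$ of $\mathbf X$, and it is unchanged by separate changes of coordinates in $Z,X_1,\dots,X_n$. For Euclidean sums, Theorem 3 (i) says that $\delta\ge0$.

**Lemma 4.** *Under Assumptions 1 and $\operatorname{Ric}\ge\kappa\ge0$, the quantities $h(Z)$, $S$ and $\delta$ are finite, and*

(i) $S\ge-\mathbb E\log\det H\ge\frac\kappa3\,\mathbb EF_n(Z)$,

(ii) $\delta\ge\frac m2\sum(1-\lambda_i)\log(1-\lambda_i)\ge-\frac m2$,

(iii) *if $\lambda_i$ is proportional to $w_i^2N(X_i)$, then*
$$\frac m2\log\frac{N(Z)}{\sum w_i^2N(X_i)}=\delta+S .$$

*Proof.* Bishop's inequality gives $\vartheta_i\le1$. Laplacian comparison gives $\operatorname{trace}H\le m-\frac\kappa3F_n(Z)$. Since $\log\det H\le\operatorname{trace}H-m$, this yields (i).

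Fix $x_{-i}$. Off the cut loci of these points, the map
$$T(z)=\exp_z\Big(-w_i^{-1}\sum_{j\ne i}w_j\log_zx_j\Big)$$
is smooth, and $T(\zeta(x))=x_i$. So $T$ maps the image of $x_i\mapsto\zeta(x)$, a Borel set, bijectively onto $M$. Differentiating $\sum w_j\log_zx_j=0$ with $x_i=T(z)$ gives $|\det dT|=w_i^{-m}\vartheta_i\det H$ on that set. This is the volume distortion of Kim and Pass (2017); see also Groisser et al. (2023).

Let $g_i^z$ be the density of $w_i\log_zX_i$ on $T_zM$, and write $u_i=w_i\log_zx_i$. By the area formula, the conditional density of $Z$ given $\mathbf X_{-i}=x_{-i}$ equals
$$f_i(x_i)\,w_i^{-m}\vartheta_i\det H=g_i^z(u_i)\det H \tag{2}$$
on that image, and vanishes elsewhere. Therefore
$$h(Z\mid\mathbf X_{-i})=h(X_i)+m\log w_i-\mathbb E\log(\vartheta_i\det H).$$
All terms are finite, because $\vartheta_i\le1$, $\det H\le1$ and $h(Z\mid \mathbf X_{-i})\le h(Z)\le\log\operatorname{vol}M$. Inserting this into $I(Z;\mathbf X_{-i})=h(Z)-h(Z\mid\mathbf X_{-i})$ gives (iii).

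Put $U_i=w_i\log_ZX_i$. By (2) for $i=n$, the density of $(Z,U_1,\dots,U_{n-1})$ equals $\det H\prod_ig_i^z(u_i)$ wherever it is nonzero. With $\rho$ the density of $Z$, we obtain
$$\mathbb E\,\frac{\rho(Z)}{\prod_i\big(g_i^Z(U_i)\det H\big)^{\lambda_i}}\le\int_M\rho(z)\int\prod_ig_i^z(u_i)^{1-\lambda_i}\,du_1\cdots du_{n-1}\,dz .$$
The logarithm of the random variable on the left has expectation $-\sum\lambda_iI(Z;\mathbf X_{-i})$. Jensen's inequality and Theorem 3 (ii) give the first bound in (ii). The second follows from $(1-\lambda)\log(1-\lambda)\ge-\lambda$. ∎

**Theorem 5.** *Under Assumptions 1 and $\operatorname{Ric}\ge0$, every local Fréchet mean satisfies*
$$N(Z)\ge\frac1e\sum_iw_i^2N(X_i).$$
*For i.i.d. data with equal weights, $\mathfrak e_n\ge(1-1/n)^{n-1}$.*

*Proof.* Combine the three parts of Lemma 4. ∎

## 3 Can the Factor 1/e Be Improved?

The same factor arises from Young's inequality for Euclidean Rényi entropies (Bobkov and Chistyakov, 2015). For Shannon entropy it might look like a defect of the method. In fact, a sample can have so many local means that a suitable selection among them attains the bound in the limit of high dimension.

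**Theorem 6.** *For every $n\ge2$ and $c>(1-1/n)^{n-1}$ there are a flat torus and a local Fréchet mean of $n$ independent uniform points on it with $\mathfrak e_n<c$.*

*Proof.* Fix $\tau$ with $1<2\pi e\tau^2<n/(n-1)$ and put $\sigma^2=(1-1/n)\tau^2$. Let $G,G_1,\dots,G_n$ be independent standard normal vectors in $\mathbb R^m$. We first find lattices $\Lambda\subset\mathbb R^m$ of covolume one such that, as $m\to\infty$,

(a) the total variation distance between $\tau G \bmod\Lambda$ and the uniform law tends to zero,

(b) $\sigma G$ lies in the open Voronoi cell of $\Lambda$ with probability tending to one.

As is usual in lattice coding, cf. Poltyrev (1994), we average over lattices. By Siegel (1945), a random lattice of covolume one satisfies $\mathbb E\sum_{k\in\Lambda\setminus0}\phi(k)=\int\phi$ for $\phi\ge0$.

For (a), truncate the density of $\tau G$ to the set where it is at most $e^{-am}$, and call the result $\phi$. For small $a>0$ we have $\int\phi\to1$, since $2\pi e\tau^2>1$. By Siegel's formula, the periodization $\tilde\phi$ satisfies
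$$\mathbb E\Big\|\tilde\phi-\int\phi\Big\|_{L^2}^2=\int\phi^2\le e^{-am}.$$
For (b), take $s>\sigma$ with $2\pi es^2<1$. The mean failure probability is at most $\mathbb P\{|\sigma G|>s\sqrt m\}$ plus the volume of a ball of radius $s\sqrt m$. Both tend to zero. So lattices with (a) and (b) exist. Let $M=\mathbb R^m/\Lambda$.

Put $v_i=\tau(G_i-G_n)$ and $\bar v=\frac1n\sum_{i\le n}v_i$. The density $\chi$ of $v=(v_1,\dots,v_{n-1})$ has entropy
$$h_v=\tfrac m2\log\big(n(2\pi e\tau^2)^{n-1}\big).$$
For small $\varepsilon>0$, call $v$ *good* if $\chi(v)\le e^{-h_v+\varepsilon m}$ and all $n$ residuals $v_i-\bar v$ lie in the open Voronoi cell. Each residual is distributed as $\sigma G$, so $v$ is good with probability tending to one.

By (a), the periodization of $\chi\mathbf 1_{\rm good}$ tends to $1$ in $L^1(M^{n-1})$. Hence, for $x\in M^n$ outside a set of volume $o(1)$, the point $(x_i-x_n)_{i<n}$ has at least $K=\frac12e^{h_v-\varepsilon m}$ good lifts. Each of them gives a local mean $z=x_n+\bar v$ with $\log_zx_i=v_i-\bar v$. Different lifts give different local means.

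All local means of $x$ satisfy $nz=\sum x_i$. If we tile $M$ by $n^m$ translates of a fundamental domain of $\frac1n\Lambda$, they therefore lie in different tiles. Keep each tile independently with probability $m/K$. Any $K$ given tiles are all discarded with probability at most $e^{-m}$. So some union $A$ of tiles has volume at most $2m/K$ and contains a local mean of $\mathbf X$ with probability $1-o(1)$.

Select $Z$ in $A$ whenever possible. Then
$$h(Z)\le\log2+(1-o(1))\log(2m/K),$$
while $h(X)=0$. Thus $\limsup_{m\to\infty}\mathfrak e_n\le e^{2\varepsilon}(2\pi e\tau^2)^{-(n-1)}$. Let $\varepsilon\downarrow0$ and $2\pi e\tau^2\uparrow n/(n-1)$. ∎

## 4 Correcting Shannon's Inequality for Nonadditivity

By Lemma 4 (iii), Shannon's constant amounts to $\delta\ge-S$. We bound $\delta$ by observing the data. Call a random element $Y$ *admissible* if $I(\mathbf X;Y)<\infty$ and the $X_i$ remain independent given $Y$. The conditional laws then a.s. have finite entropy. We write $\delta_Y$ and $S_Y$ for $\delta$ and $S$ under these laws, with the same $\lambda$.

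**Lemma 7.** *If $Z$ is a function of $\mathbf X$, $\delta$ is finite and $Y$ is admissible, then*
$$\delta\ \ge\ \mathbb E\delta_Y+I(Z;Y)-\sum_i\lambda_iI(X_i;Y).$$

*Proof.* By the chain rule,
$$I(Z;\mathbf X_{-i})-I(Z;\mathbf X_{-i}\mid Y)=I(Z;Y)-I(Z;Y\mid\mathbf X_{-i}).$$
The last term is at most $I(X_i;Y\mid\mathbf X_{-i})$. This equals $I(X_i;Y)$, since $X_i$ and $\mathbf X_{-i}$ are independent both with and without conditioning on $Y$. ∎

The next theorem is Euclidean. Its error term does not depend on the regularity of the densities.

**Theorem 8.** *Let $K_1,\dots,K_n\subset\mathbb R^m$ be convex bodies, and let $\Phi$ be a $C^2$ map from a neighborhood of $K=\prod K_i$ to $\mathbb R^m$. Suppose that, for some $\alpha_i>0$, $L\ge1$ and $\beta\ge0$,*

(i) *$\alpha_i|x_i-x_i'|\le|\Phi(x)-\Phi(x')|\le L\alpha_i|x_i-x_i'|$ whenever $x,x'\in K$ differ only in the $i$-th entry,*

(ii) *$\|\partial_i\partial_j\Phi\|\le\beta\alpha_i\alpha_j$ on $K$ for $i\ne j$, in operator norm,*

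(iii) *$\beta^2L^2\sum_i\alpha_i^2\operatorname{diam}(K_i)^2\le\frac12$.*

*Let $X_i\in K_i$ be independent with finite entropies and $\sigma_i^2=\operatorname{Var}X_i$. Then $Z=\Phi(\mathbf X)$ satisfies*
$$\delta\ \ge\ -2m\beta^2L^2\sum_{i<j}\sqrt{\lambda_i\lambda_j}\;\alpha_i\alpha_j\,\sigma_i\sigma_j .$$

*Proof.* By (i) and boundedness, $\delta$ is finite. In this proof, constants may depend on all the data of the theorem.

*Step 1: the additive part.* Under any product law on $K$, let $Z=\sum_AZ_A$ be the Hoeffding decomposition over subsets $A\subset\{1,\dots,n\}$, cf. Efron and Stein (1981). Put
$$b_i=\mathbb E[Z\mid X_i]-\mathbb EZ,\qquad P_i=\sum_{A\ni i}\mathbb E|Z_A|^2=\mathbb E\operatorname{Var}(Z\mid\mathbf X_{-i}),\qquad P_{ij}=\sum_{A\ni i,j}\mathbb E|Z_A|^2 .$$
Let $\Delta_i$ denote the change on replacing $X_i$ by an independent copy. Then $P_i=\frac12\mathbb E|\Delta_iZ|^2$ and $P_{ij}=\frac14\mathbb E|\Delta_i\Delta_jZ|^2$. So (i)–(iii) give
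$$\alpha_i^2\sigma_i^2\le P_i\le L^2\alpha_i^2\sigma_i^2,\qquad P_{ij}\le\beta^2P_iP_j,\qquad \mathbb E|b_i|^2\ge P_i-\sum_{j\ne i}P_{ij}\ge\tfrac12P_i . \tag{3}$$

*Step 2: one observation.* Let $\varepsilon>0$ be small. Choose $(i,k)$ uniformly in $\{1,\dots,n\}\times\{1,\dots,m\}$, and put $a=\sqrt{mn/\lambda_i}\;b_{i,k}(X_i)$, where $b_{i,k}$ is the $k$-th coordinate of $b_i$. Observe $(i,k)$ and a sign $\xi$ with
$$\mathbb P\{\xi=\pm1\mid\mathbf X\}=\tfrac12(1\pm\varepsilon a).$$
The law of $X_i$ is multiplied by $1+\varepsilon\xi a$, so the conditional law is again a product law. We mark its quantities by a prime.

Given $(i,k)$, the sign is fair and independent of $\mathbf X_{-i}$. Every function $W$ of $\mathbf X$ satisfies
$$I(W;\xi)=\tfrac{\varepsilon^2}2\,\mathbb E\big(\mathbb E[a\mid W]\big)^2+O(\varepsilon^4),$$
uniformly over product laws. Lemma 7 and the Cauchy–Schwarz inequality give
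$$\begin{aligned}\delta-\mathbb E\delta'&\ge\frac{\varepsilon^2}2\sum_i\Big(\frac1{\lambda_i}\mathbb E\big|\mathbb E[b_i\mid Z]\big|^2-\mathbb E|b_i|^2\Big)-C\varepsilon^4\\&\ge-\frac{\varepsilon^2}2\,\mathbb E\operatorname{Var}\Big(\sum_ib_i\,\Big|\,Z\Big)-C\varepsilon^4 .\end{aligned}$$
Predicting $\sum b_i$ by $Z-\mathbb EZ$ bounds the expected conditional variance by $\sum_{i<j}P_{ij}$. Hence
$$\delta-\mathbb E\delta'\ge-\frac{\varepsilon^2\beta^2}2\sum_{i<j}P_iP_j-C\varepsilon^4. \tag{4}$$

No observation increases $P_i$ on average. If $(i,k)$ is chosen, the average decrease is
$$\varepsilon^2\,\mathbb E\big|\mathbb E[aZ\mid\mathbf X_{-i}]\big|^2\ \ge\ \varepsilon^2\frac{mn}{\lambda_i}\big(\mathbb Eb_{i,k}^2\big)^2 .$$
Averaging over the choice and using (3), we get
$$P_i-\mathbb EP_i'\ge\frac{\varepsilon^2P_i^2}{4m\lambda_i}. \tag{5}$$

*Step 3: iteration.* For a large integer $T$, take $\varepsilon=1/T$ and make $T^3$ observations, recomputing the $b_i$ under the current conditional law each time. Let $Y$ be the complete record and $P_i(t)$ the value after $t$ steps. By (5),
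$$\sum_{t<T^3}\varepsilon^2\,\mathbb EP_i(t)^2\le4m\lambda_iP_i(0),\qquad \mathbb EP_i(T^3)\le\frac{4m\lambda_i}T . \tag{6}$$
The second bound holds because, by Jensen's inequality, $1/\mathbb EP_i(t)$ grows by at least $\varepsilon^2/(4m\lambda_i)$ in each step. Summing (4) and applying the Cauchy–Schwarz inequality gives
$$\delta\ge\mathbb E\delta_Y-2m\beta^2\sum_{i<j}\sqrt{\lambda_i\lambda_jP_i(0)P_j(0)}-C/T .$$
In view of (3), it remains to show that $\liminf_{T\to\infty}\mathbb E\delta_Y\ge0$.

*Step 4: the linear limit.* The functions $a$ are uniformly bounded and Lipschitz. So the relative entropy between the laws of $Y$ given $\mathbf X=x$ and given $\mathbf X=x'$ is at most $CT|x-x'|^2$. Partitioning $K$ into at most $CT^{mn/2}$ cells of diameter at most $T^{-1/2}$ yields
$$I(\mathbf X;Y)\le\tfrac{mn}2\log T+C .$$
Thus $\mathbf W=\sqrt T(\mathbf X-\mathbb E[\mathbf X\mid Y])$ satisfies $h(\mathbf W\mid Y)\ge-C$. By (3) and (6), also $\mathbb E|\mathbf W|^2\le C$. Let $D_Y$ be the relative entropy of the conditional law of $\mathbf W$ with respect to the standard normal law. Then $\mathbb ED_Y\le C$.

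Fix $D>0$, and consider any sequence $T\to\infty$ with records $y$ such that $D_y\le D$. Along a subsequence, $x_y=\mathbb E[\mathbf X\mid Y=y]$ converges to some $x\in K$, and the conditional laws of $\mathbf W$ converge weakly. The limit is a product law of relative entropy at most $D$, so it has finite entropy and second moments.

Jointly with $\mathbf W$, the vector $\sqrt T(Z-\Phi(x_y))$ converges in law to $\sum\partial_i\Phi(x)W_i$. The matrices $\partial_i\Phi(x)$ are invertible by (i). Mutual information is lower semicontinuous under weak convergence, so Theorem 3 (i) gives $\liminf\delta_y\ge0$.

Hence $\delta_Y\ge-o(1)$ uniformly on $\{D_Y\le D\}$. The complement has probability at most $C/D$, and $\delta_Y\ge\frac m2\sum\lambda_i\log\lambda_i$ always. Letting $D\to\infty$ completes the proof. ∎

## 5 Shannon's Constant and Ricci Curvature

**Theorem 9.** *Let $\operatorname{Ric}\ge\kappa>0$. There is $r_0>0$, depending only on $M$, with the following property. Under Assumptions 1, if all $X_i$ lie in a common closed ball of radius $r_0$, then their Fréchet mean satisfies*
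$$N(Z)\ \ge\ \exp\Big(\frac\kappa{3m}\,\mathbb EF_n(Z)\Big)\sum_iw_i^2N(X_i).$$
*For the unit spheres $\mathbb S^m$, $m\ge2$, the radius $r_0$ can be chosen independently of $m$.*

*Proof.* Use normal coordinates at the center of a ball of small radius $r$ containing the data. With $R$ the curvature tensor there,
$$d(z,x)^2=|z-x|^2-\tfrac13\langle R(z,x)x,z\rangle+O\big((|z|+|x|)^5\big). \tag{7}$$
Put $\Gamma(z,x)=\frac12\partial_zd(z,x)^2$. For $|z|,|x|\le3r$, the first derivatives of $\Gamma(z,x)-(z-x)$ are $O(r^2)$ and its second derivatives are $O(r)$.

Since $F_n(Z)\le F_n(0)\le r^2$, we have $|Z|\le2r$. For $|z|\le3r$,
$$B=\sum_jw_j\,\partial_z\Gamma(z,x_j)=\operatorname{Id}+O(r^2)\ge\tfrac12\operatorname{Id}. \tag{8}$$
So $Z=\Phi(\mathbf X)$ is the only zero of $\sum w_j\Gamma(\cdot,X_j)$ in that ball. The map $\Phi$ is smooth, and
$$\partial_i\Phi=-w_iB^{-1}\partial_x\Gamma(\Phi,x_i). \tag{9}$$
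This equals $w_i(\operatorname{Id}+O(r^2))$. For $j\ne i$, the derivatives of $B$ and of $\partial_x\Gamma(\Phi,x_i)$ with respect to $x_j$ are $O(rw_j)$. Hence $\|\partial_i\partial_j\Phi\|\le Crw_iw_j$.

For small $r$, Theorem 8 applies with $\alpha_i=w_i/2$, $L=3$ and $\beta=4Cr$. Moreover,
$$2\sum_{i<j}w_iw_j\sigma_i\sigma_j\le\mathbb E\sum_{i<j}w_iw_j|X_i-X_j|^2\le\mathbb E\sum_iw_i|X_i-Z|^2\le2\,\mathbb EF_n(Z).$$
So $\delta\ge-C'mr^2\,\mathbb EF_n(Z)$. Choose $r=r_0$ with $C'mr_0^2\le\kappa/6$. Lemma 4 (i) then gives
$$\delta\ge-S/2, \tag{10}$$
and the claim follows from Lemma 4 (i) and (iii).

The constants are uniform over centers by compactness. On $\mathbb S^m$, $d(z,x)^2$ is a smooth function of $|z|^2$, $|x|^2$ and $\langle z,x\rangle$ that does not involve $m$. So the operator norm bounds do not depend on $m$, and $\kappa/m=(m-1)/m\ge\frac12$. ∎

For concentrated data, variance modulation is governed by sectional curvature (Pennec, 2019). For entropy, Ricci curvature is decisive in both directions.

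**Theorem 10.** *Fix $p\in M$, $n\ge2$ and a positive definite $\Sigma$ on $T_pM$, with no assumption on curvature. Let $X=\exp_p(\varepsilon G)$, where $G\sim\mathcal N(0,\Sigma)$ is conditioned on $|G|\le\varepsilon^{-1/2}$. As $\varepsilon\to0$, the Fréchet mean satisfies*
$$\log\mathfrak e_n\le\frac{\varepsilon^2}m\Big(1-\frac1n\Big)\operatorname{trace}(\operatorname{Ric}_p\Sigma)+O(\varepsilon^3).$$
*In particular, the constant $1$ in (1) can never be increased. If $\operatorname{Ric}_p$ has a negative eigenvalue, then (1) fails in every neighborhood of $p$, for every $n\ge2$.*

*Proof.* Work in normal coordinates and put $\tau=\varepsilon^2\operatorname{trace}(\operatorname{Ric}_p\Sigma)$. The conditioning changes the expectations below by less than any power of $\varepsilon$. With $X_i^\circ=X_i-\bar X$, (7) gives
$$Z=\bar X+\frac1{3n}\sum_iR(\bar X,X_i^\circ)X_i^\circ+O\big(\max_i|X_i|^4\big).$$
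For Gaussian data the $X_i^\circ$ are independent of $\bar X$. Therefore
$$\frac n{2\varepsilon^2}\,\mathbb E\langle\Sigma^{-1}Z,Z\rangle=\frac m2+\frac13\Big(1-\frac1n\Big)\tau+O(\varepsilon^3).$$
By Gibbs' inequality, the Lebesgue entropy of $Z$ exceeds that of $\mathcal N(0,\varepsilon^2\Sigma/n)$ by at most $\frac13(1-\frac1n)\tau+O(\varepsilon^3)$.

The logarithm of the Riemannian volume density is $-\frac16\operatorname{Ric}_p(x,x)+O(|x|^3)$. Up to $O(\varepsilon^3)$, it contributes $-\tau/(6n)$ to $h(Z)$ and $-\tau/6$ to $h(X)$. Hence
$$\tfrac m2\log\mathfrak e_n=h(Z)-h(X)+\tfrac m2\log n\le\tfrac12\big(1-\tfrac1n\big)\tau+O(\varepsilon^3).$$
If $\operatorname{Ric}_p$ has a negative eigenvalue, choose $\Sigma$ with $\tau<0$. ∎

## 6 Entropic Universality on Spheres

Now let $M=\mathbb S^m\subset\mathbb R^{m+1}$ with $m\ge2$, let $w_i=\lambda_i=1/n$, and let $Z$ be the Fréchet mean. In this section, the constants $c,C>0$, the terms $o(1)$ and the meaning of "large $n$" depend only on $m$. Put
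$$\theta_i=d(Z,X_i),\qquad q=\frac1n\sum_i(1-\theta_i\cot\theta_i)\ \ge\ \frac13F_n(Z).$$
We need four facts.

First, the Hessian of $\frac12d(\cdot,X_i)^2$ at $Z$ has the eigenvalue $1$ once and the eigenvalue $\theta_i\cot\theta_i$ with multiplicity $m-1$. Hence $0\le\operatorname{trace}H=m-(m-1)q\le m(1-q/2)$, and
$$(1-q)\operatorname{Id}\le H\le\operatorname{Id},\qquad q\le2,\qquad\pi-\theta_i\ge\frac1{2n}. \tag{11}$$

Second, $\det H\le(1-q/2)^m$ and $-2\log(1-0.85/2)>1.1$. So Lemma 4 (i) gives
$$\frac2mS\ \ge\ -2\,\mathbb E\log(1-q/2)\ \ge\ \max\Big\{\mathbb Eq,\ \ \mathbb P\{q\ge0.85\}+\frac{\mathbb Eq}{10}\Big\}. \tag{12}$$

Third, $s\mapsto\arccos^2s$ is convex, with derivative $-2\theta/\sin\theta$ at $s=\cos\theta$. Stationarity of $Z$ means that $\frac1n\sum\frac{\theta_i}{\sin\theta_i}X_i=(1-q)Z$. Summing the tangent line inequalities gives
$$F_n(y)\ge F_n(Z)+(1-q)\,|y-Z|^2\qquad\text{for all }y\in\mathbb S^m. \tag{13}$$

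Fourth, since $d(z,x)=\pi-2\arcsin(|z+x|/2)$, the derivatives in $(z,x)$ satisfy
$$\|D^k\log_zx\|\le Cs^{-k}\qquad\text{if }d(z,x)\le\pi-s,\quad k\le3. \tag{14}$$

These facts give a dichotomy. If $q<0.85$, the mean is stable and Theorem 8 applies. If $q\ge0.85$, the curvature gain covers the worst gap allowed by Lemma 4 (ii).

**Lemma 11.** *For large $n$, suppose that Assumptions 1 hold and each $X_i$ lies in its own ball of radius $r=n^{-19}$. Then*
$$\delta\ge-\tfrac m2\,\mathbb P\{q\ge0.85\}-n^{-2}.$$

*Proof.* If $q\ge0.85$ a.s., use Lemma 4 (ii). Otherwise, choose a configuration $x^0$ in these balls with $q<0.85$, and let $z^0$ be its mean. Use normal coordinates at $z^0$ and at each $x_i^0$. Let $K_i$ be the closed ball of radius $2r$ about $x_i^0$.

Varying $x$ in $K=\prod K_i$ changes $F_n$ uniformly by at most $Cr$. By (13), the mean stays within $C\sqrt r<n^{-9}$ of $z^0$. For $d(z,z^0)\le n^{-9}$, (11) and (14) bound the first and second derivatives of $\Gamma(z,x_i)=\frac12\partial_zd(z,x_i)^2$ by $Cn$ and $Cn^2$.

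So in this region the matrix $B=\frac1n\sum\partial_z\Gamma(z,x_j)$ is within $Cn^{-7}$ of its value at $(z^0,x^0)$, which lies between $0.15\operatorname{Id}$ and $\operatorname{Id}$. The mean is therefore a smooth function $\Phi$ of $x$, and (9) holds.

Since $\log_{z^0}$ does not decrease lengths, the singular values of $\partial_i\Phi(x^0)$ lie in $[1/n,C]$. By (9), $\partial_i\Phi$ varies by at most $Cn^{-7}$ on $K$, and $\|\partial_i\partial_j\Phi\|\le Cn^2$. Theorem 8 applies with $\alpha_i=1/(2n)$, $L=Cn$ and $\beta=Cn^4$. It gives $\delta\ge-Cn^9r^2\ge-n^{-2}$. ∎

**Theorem 12.** *For every $m\ge2$ there is $n_0(m)$ such that the following holds. If $X$ is any random variable on $\mathbb S^m$ with finite entropy and $n\ge n_0(m)$, then the Fréchet mean $Z$ of $n$ independent copies of $X$ satisfies*
$$n\,N(Z)\ \ge\ e^{V/240}\,N(X).$$
*In particular, $\mathfrak e_n>1$.*

*Proof.* For $i\ne j$ we have $V\le\mathbb E\,d(X_i,X_j)^2\le2\mathbb E\theta_i^2+2\mathbb E\theta_j^2$. Averaging over pairs gives $\mathbb Eq\ge V/12$. By Lemma 4 (iii), it suffices to prove
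$$\frac2m(\delta+S)\ge\frac{\mathbb Eq}{20}. \tag{15}$$
Let $\mu$ be any minimizer of $F(p)=\mathbb E\,d(p,X)^2$. We distinguish three cases.

**Case A: $\mathbb P\{q<0.85\}\le1/30$.** Here $\mathbb Eq\ge0.8$. By (12) and Lemma 4 (ii), the left side of (15) is at least $\mathbb Eq/10-1/30\ge\mathbb Eq/20$.

**Case B: $\mathbb P\{q<0.85\}>1/30$ and $V\ge n^{-3/2}$.** By (12), it suffices to show that
$$\delta\ge-\tfrac m2\,\mathbb P\{q\ge0.85\}-o(1)\,\mathbb Eq. \tag{16}$$
In this case errors of order $n^{-2}$ are $o(1)\,\mathbb Eq$. We construct an observation that leads to the situation of Lemma 11.

*Step 1: the mean is close to $\mu$.* Put $D=F-F(\mu)\ge0$ and $D_n=F_n-F_n(\mu)$. The triangle inequality gives
$$\big|d(z,x)^2-d(\mu,x)^2-d(z,\mu)^2\big|\le2\,d(z,\mu)\,d(x,\mu).$$
Apply Bernstein's inequality at the points of an $n^{-3}$-net. On an event $\Omega$ of probability at least $1-n^{-100}$, we obtain for all $z$
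$$|D_n(z)-D(z)|\le\omega\,d(z,\mu)+\omega^2,\qquad \omega=C\Big(\sqrt{\frac{V\log n}n}+\frac{\log n}n\Big). \tag{17}$$

Some sample in $\Omega$ has $q<0.85$. Let $z^0$ be its mean. For this sample, (13) and (17) give
$$D_n(y)\ge c\,d(y,z^0)^2-\omega\,d(z^0,\mu)-\omega^2\qquad\text{for all }y.$$
Taking $y=\mu$ shows that $d(z^0,\mu)\le C\omega$. Using (17) again, $D(y)\ge c\,d(y,\mu)^2-C\omega^2$ for all $y$.

Every sample has $D_n(Z)\le0$. So throughout $\Omega$ we have $d(Z,\mu)\le\ell:=C\omega$, where
$$\ell^2\le CVn^{-1/2}\log^2n,\qquad n\ell^2\le C\log n. \tag{18}$$

*Step 2: data near the antipode.* Let $\eta=n^{-1/20}$ and $\varepsilon=\mathbb P\{d(X,-\mu)\le\eta\}$. On $\Omega$, a data point in this cap has $\pi-\theta_i\le2\eta$, and so $1-\theta_i\cot\theta_i\ge1/\eta$. Hence
$$\varepsilon\le\eta\,\mathbb Eq+n^{-100}\le2\eta\,\mathbb Eq.$$
Partition the cap into at most $Cn^{25m}$ cells of diameter at most $n^{-25}$, numbered from $1$. Let $J_i$ be the number of the cell containing $X_i$, and $J_i=0$ if $X_i$ is outside the cap. Since $n^{-2}\le2\eta\,\mathbb Eq\le\frac12$,
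$$\operatorname{Ent}(J_i)\le C\eta\log n\;\mathbb Eq=o(1)\,\mathbb Eq. \tag{19}$$

*Step 3: noisy observation of the other data.* Put $U_i=\log_\mu X_i$ if $J_i=0$, and $U_i=0$ otherwise. Let $\bar U$ be their average. With independent standard normal vectors $G_i\in T_\mu\mathbb S^m$, let
$$Y^t=\big(J_i,\ \sqrt t\,U_i+G_i\big)_{i\le n}.$$
Write $\mathbf J=(J_i)$ and $\mathbf U=(U_i)$. Given $(\mathbf U,\mathbf J)$, the observation $Y^t$ is independent of $Z$, so
$$I(Z;Y^t\mid\mathbf J)=I(\mathbf U;Y^t\mid\mathbf J)-I(\mathbf U;Y^t\mid\mathbf J,Z).$$
Theorem 3 (iii) and the Cauchy–Schwarz inequality give
$$\begin{aligned}\frac d{dt}I(Z;Y^t\mid\mathbf J)&=\frac12\sum_i\mathbb E\big|\mathbb E[U_i\mid Y^t,Z]-\mathbb E[U_i\mid Y^t]\big|^2\\&\ge\frac n2\Big(\mathbb E\operatorname{Var}(\bar U\mid Y^t)-\mathbb E\operatorname{Var}(\bar U\mid Y^t,Z)\Big).\end{aligned}$$
By conditional independence and the same theorem,
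$$\frac n2\,\mathbb E\operatorname{Var}(\bar U\mid Y^t)=\frac d{dt}I(X_1;Y^t\mid\mathbf J).$$

Let $T=n^{40}$, and let $Y$ consist of $Y^T$ and the indicators of the events $\{|G_i|\le n\}$. It is admissible. The entropy of each indicator, and the probability that any of these events fails, are $o(n^{-2})$. If none fails, $Y$ confines each $X_i$ to a ball of radius $n^{-19}$. We then bound $\delta_Y$ by Lemma 11, and otherwise by Lemma 4 (ii). Lemma 7 and (19) yield
$$\delta\ge-\frac m2\,\mathbb P\{q\ge0.85\}-o(1)\,\mathbb Eq-\frac n2\int_0^T\mathbb E\operatorname{Var}(\bar U\mid Y^t,Z)\,dt. \tag{20}$$

*Step 4: $Z$ and $Y^t$ almost determine $\bar U$.* For $y\in T_\mu\mathbb S^m$ with $|y|\le\ell$, let $u(y,x)$ be the orthogonal projection of $\log_{\exp_\mu y}x\in\mathbb R^{m+1}$ onto $T_\mu\mathbb S^m$. For $|v|\le\pi-\eta$, expand in $y$:
$$u(y,\exp_\mu v)=v+A(v)y+Q(y,v).$$
By (14), $A$ is $C\eta^{-3}$-Lipschitz, and $Q(y,\cdot)$ is $C\eta^{-3}\ell^2$-Lipschitz. If $y=\log_\mu Z$ has norm at most $\ell$, stationarity of $Z$ gives
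$$-\bar U=\frac1n\sum_{J_i=0}\big(A(U_i)y+Q(y,U_i)\big)+\frac1n\sum_{J_i\ne0}u(y,X_i). \tag{21}$$

Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $Y^t$, with corresponding $U_i'$. Conditioning also on $\mathbf X'$ does not change $\operatorname{Var}(\bar U\mid Y^t,Z)$. So we may predict $-\bar U$ by the right side of (21), with $U_i',X_i'$ in place of $U_i,X_i$ and the same $y$. If $d(Z,\mu)>\ell$, we predict zero. If $d(Z,\mu)\le\ell$, the error is at most
$$\ell\,\Big\|\frac1n\sum_i\big(A(U_i)-A(U_i')\big)\Big\|+\frac{C\eta^{-3}\ell^2}n\sum_i|U_i-U_i'|+Cn^{-24}.$$
For the last term, note that $X_i$ and $X_i'$ share a cell when $J_i\ne0$. On that cell $\log_Z$ is $Cn$-Lipschitz, by (11) and (14).

The matrices $A(U_i)-A(U_i')$ are independent and centered. Also
$$\mathbb E|U_i-U_i'|^2=2\,\mathbb E\operatorname{Var}(U_i\mid Y^t)\le\frac C{1+t}.$$
Consequently,
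$$n\,\mathbb E\operatorname{Var}(\bar U\mid Y^t,Z)\le\frac{C\eta^{-6}\ell^2(1+n\ell^2)}{1+t}+Cn^{-47}.$$
By (18), the integral of this over $[0,T]$ is at most $CVn^{-1/5}\log^4n+Cn^{-7}=o(1)\,\mathbb Eq$. So (20) gives (16).

**Case C: $V<n^{-3/2}$.** Take $r_0$ from Theorem 9, and call $X_i$ *far* if $d(X_i,\mu)>r_0$. This has probability $\varepsilon\le V/r_0^2$, so $n\varepsilon=o(1)$. Let $Y$ record which data points are far.

If none is far, then $\delta_Y\ge-S_Y/2$ by (10). Otherwise $\delta_Y\ge-m/2$. Since $S_Y\ge0$ and $\mathbb ES_Y=S$, Lemma 7 gives
$$\delta\ge-\frac S2-\frac m2\,n\varepsilon+I(Z;Y)-\varepsilon\log\frac e\varepsilon . \tag{22}$$
For $\varepsilon=0$ the last three terms vanish. For $\varepsilon>0$ we use that a single far point can be detected from $Z$.

Now let $\bar U=\frac1n\sum\log_\mu X_i$. Exponential maps of the sphere do not increase distances. Applying this at $\mu$ and at $Z$ gives
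$$F_n(Z)\le F_n(\exp_\mu\bar U)\le F_n(\mu)-|\bar U|^2\le F_n(Z)+d(Z,\mu)^2-|\bar U|^2 .$$
Thus $d(Z,\mu)\ge|\bar U|$. If no point is far, (8) also gives $d(Z,\mu)\le2|\bar U|$.

Since $X$ has a density, $F$ is differentiable at $\mu$, and $\mathbb E\log_\mu X=0$. Conditionally on not being far, $\log_\mu X$ therefore has mean $O(\varepsilon)$ and second moment at most $2V$. Given $Y$, the contribution of such points to $\bar U$ has second moment at most $2V/n+C\varepsilon^2\le CV/n$.

Let $E=\{d(Z,\mu)\ge r_0/(2n)\}$, and let $A_1$ be the event that exactly one point is far. Then $\mathbb P(A_1)\ge n\varepsilon/2$, and Markov's inequality gives
$$\mathbb P(E\mid A_1)\ge\tfrac12,\qquad\mathbb P(E)\le CnV+n\varepsilon\le CV^{1/3}.$$
By data processing, for large $n$,
$$I(Z;Y)\ge I(\mathbf 1_E;\mathbf 1_{A_1})\ge\mathbb P(A_1)\Big(\frac12\log\frac1{\mathbb P(E)}-\log2\Big)\ge\frac{n\varepsilon}{20}\log\frac1V .$$
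On the other hand, $\varepsilon\log(e/\varepsilon)\le2\varepsilon\log(1/V)+V^2$. So (22) gives $\delta\ge-S/2-V^2$ for large $n$. By (12), the left side of (15) is at least $\mathbb Eq/2-V^2\ge\mathbb Eq/20$. ∎

By Theorem 10, the linear order in $V$ of the exponent in Theorem 12 is optimal as $V\to0$. The examples of Theorem 6 rely on a free choice among local minimizers, and we know of no such example for global ones. This suggests the following statement, which we have not proved.

**Conjecture 13.** *Under Assumptions 1 and $\operatorname{Ric}\ge0$, the Fréchet mean satisfies $N(Z)\ge\sum_iw_i^2N(X_i)$.*
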